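# On the Number of Users Needed for Separation of Duty in Hierarchical Organizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A workflow is satisfiable if its $k$ steps can be allocated to authorized users in a way that respects a set of constraints. In an organization with no internal structure, one can select at most $k$ users who can satisfy every set of separation-of-duty constraints that the whole organization can satisfy. We ask how many users are needed when they form an $\ell$-level hierarchy and steps may be separated at any level. We show that $kP(k,\ell-2)$ users suffice and can be found in polynomial time, where $P(k,h)$ is the largest product of $h$ positive integers whose sum is at most $k+h-1$. We prove, unconditionally, that in the worst case this is optimal up to a factor $1-O(1/\log k)$, uniformly in $\ell$. The answer is thus asymptotically $k^2$ for three levels, $k^3/4$ for four, and $k2^{k-1}$ for unbounded depth.

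We then consider preprocessing for constraints on pairs of steps. For separation constraints and fixed $\ell$ we obtain a kernel of $O(k^\ell)$ bits, whose exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. If steps may also be bound to a common unit, we obtain a polynomial Turing kernel for each fixed $\ell$. When $\ell$ is part of the input, the problem is WK[1]-complete, even for separation constraints alone.

## 1. Introduction

The rules that protect a business process against fraud usually require certain steps to be kept apart. Sometimes two different people are enough. Sometimes the people must come from different teams, departments or divisions. The Workflow Satisfiability Problem (WSP) asks whether such rules can be met, given a policy stating who may perform each step. The number $k$ of steps is typically far smaller than the number $n$ of users [Wang and Li 2010], so it is useful to discard most users before solving the problem.

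Crampton, Gutin and Yeo [2013] showed that a maximum matching reduces the number of users to $k$ when every constraint requires two steps to have different users. Their choice of users does not depend on the constraints. The same $k$ people will do, whichever separation rules are adopted later.

The same authors introduced a model of organizational hierarchies, in which the bottom level consists of individuals and the top level is the whole organization. They proved that three levels already rule out a polynomial kernel, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. That proof, however, uses constraints that bind steps to the same department. It leaves a natural question: *how many members of a hierarchical organization must be retained in order to meet every separation requirement that the organization can meet?*

A small example shows that $k$ is no longer the answer. Consider an audited purchase with the following authorized users.

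| Step | Sales | Stores |
|---|---|---|
| raise order | Ann | |
| receive goods | | Bob |
| audit | Cat | Dan |

Ann and Bob are always needed. If the audit must take place outside the department that raised the order, we need Dan. If it must take place outside the department that received the goods, we need Cat. Three steps therefore require four users.

We call a set of users that suffices for all separation requirements a *core*. Our contributions are as follows.

1. We show that every $\ell$-level organization has a core of at most $kP(k,\ell-2)$ users, which can be computed in polynomial time. Here $P$ is the maximum product defined in Section 3. For $\ell=2$ this is the bound of Crampton et al.
2. We prove that this bound is asymptotically exact in the worst case, including its leading constant, however $\ell$ varies with $k$.
3. For a fixed number of levels and constraints on pairs of steps, we determine the optimal exponent of the kernel size, assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Whenever a polynomial kernel exists, each level at which separation is permitted costs a factor of $k$.
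4. We show that, for any fixed number of levels, WSP with pairwise separation and binding constraints has a polynomial Turing kernel. This includes the three-level problem for which Crampton et al. excluded an ordinary polynomial kernel. With unboundedly many levels, the problem is WK[1]-complete.

Section 2 gives the definitions. Section 3 states the main theorem and proves its upper bound, and Section 4 proves its lower bound. Section 5 concerns kernelization. We end with a summary and a discussion of related and future work. The hardness proofs are in the appendix.

## 2. The Workflow Satisfiability Problem

We follow the model of Crampton et al. [2013], omitting the order on steps, which does not affect satisfiability. We write $[m]$ for $\{1,\dots,m\}$, and logarithms are to base 2.

Let $S$ be a set of $k$ steps and $U$ a set of $n$ users. An *authorization policy* is a relation $A\subseteq S\times U$. A *plan* is a function $\pi:S\to U$. It is *authorized* if $(s,\pi(s))\in A$ for all $s$, and *valid* for a set $C$ of constraints if it is authorized and satisfies every member of $C$.

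### 2.1 Organizational Hierarchies

**Definition 2.1.** For $\ell\ge2$, an *$\ell$-level hierarchy* is a sequence $U^{(1)},\dots,U^{(\ell)}$ of partitions of $U$, each refining the next, in which $U^{(1)}$ consists of singletons and $U^{(\ell)}=\{U\}$.

The members of $U^{(i)}$ are the *blocks* of level $i$. Consecutive partitions may coincide, so a block is always considered together with its level. The *children* of a block of level $i+1$ are the blocks of level $i$ that it contains. A block of level 2 is a *team*.

We write $u\sim_i v$ if $u$ and $v$ lie in the same block of level $i$. The *distance* $d(u,v)$ is the least such $i$.

> **Workflow Satisfiability Problem (WSP)**
>
> *Input:* Steps $S$, a hierarchy on $U$, a policy $A$ and constraints $C$.
>
> *Question:* Is there a valid plan?

### 2.2 Constraint Types

A *Type 1* constraint has the form $(\sim_i,s,s')$ or $(\nsim_i,s,s')$, where $s\ne s'$ and $i<\ell$. The first is a *binding* constraint and requires $\pi(s)\sim_i\pi(s')$. The second requires the opposite. We write $\mathrm{WSP}_1(\Gamma)$ for WSP restricted to Type 1 constraints with relations from $\Gamma$.

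**Definition 2.2.** A plan $\pi'$ *dominates* a plan $\pi$ if $d(\pi'(s),\pi'(s'))\ge d(\pi(s),\pi(s'))$ for all $s,s'\in S$. A constraint is a *separation constraint* if every plan that dominates a plan satisfying it also satisfies it.

The constraints $(\nsim_i,s,s')$ are separation constraints. So are "no block of level $i$ performs more than $t$ steps of $S'$" and "at least $t$ blocks of level $i$ take part in $S'$". The class is closed under conjunction and disjunction.

### 2.3 Cores

**Definition 2.3.** Fix $S$, a hierarchy and a policy. A set $U'\subseteq U$ is a *core* if every set of separation constraints that has a valid plan has a valid plan using only users in $U'$. Let $f(k,\ell)$ be the least number such that every $\ell$-level hierarchy, with any policy for $k$ steps, has a core of at most that size.

**Proposition 2.4.** *A set $U'$ is a core if and only if every authorized plan is dominated by an authorized plan into $U'$.*

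*Proof.* Sufficiency follows from Definition 2.2. For necessity, take an authorized plan $\pi$ and let $C$ consist of all the constraints $(\nsim_i,s,s')$ that it satisfies. Every plan satisfying $C$ dominates $\pi$. ∎

The restriction to separation constraints is needed if cores are to be small. Suppose that for each set $F$ of $\lfloor k/2\rfloor$ steps there is one user, authorized for exactly $F$. Binding the steps of $F$ at level 1 makes that user indispensable, so exponentially many users are needed even when $\ell=2$.

## 3. Constructing a Core

For $k\ge1$ and $h\ge0$, define
$$P(k,h)=\max\Big\{m_1m_2\cdots m_h \;:\; m_i\in\mathbb Z_{\ge1},\ \sum_{i=1}^h(m_i-1)\le k-1\Big\},$$
so that $P(k,0)=1$. This function is non-decreasing in both arguments, and
$$m\,P(k-m+1,h-1)\le P(k,h)\qquad(1\le m\le k,\ h\ge1).\tag{1}$$
For $h\ge1$, the maximum is attained when $\sum(m_i-1)=k-1$ and the $m_i$ differ by at most one. Hence
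$$\Big(\frac{k-1}{h}\Big)^h\le P(k,h)\le\Big(\frac{k+h-1}{h}\Big)^h.\tag{2}$$
Since $m\le2^{m-1}$, we also have $P(k,h)\le2^{k-1}$, with equality when $h\ge k-1$.

We can now state the main result.

**Theorem 3.1.** *For all $k\ge1$ and $\ell\ge2$, a core of at most $kP(k,\ell-2)$ users can be computed in polynomial time. Moreover, there is an absolute constant $k_0$ such that, for all $k\ge k_0$ and all $\ell\ge2$,*
$$\Big(1-\frac{21}{\log k}\Big)\,kP(k,\ell-2)\ \le\ f(k,\ell)\ \le\ kP(k,\ell-2).$$

Some special cases are shown below.

| Levels $\ell$ | 2 | 3 | 4 | fixed $\ell\ge3$ | $\ell\ge k+1$ |
|---|---|---|---|---|---|
| $f(k,\ell)$, asymptotically | $k$ | $k^2$ | $k^3/4$ | $k^{\ell-1}/(\ell-2)^{\ell-2}$ | $k2^{k-1}$ |

We prove the upper bound in a form that also accommodates binding constraints, for use in Section 5.

### 3.1 Groups and Feasible Pairs

Let $C$ be a set of Type 1 constraints. For $i<\ell$, form a graph on $S$ with an edge $ss'$ for each $(\sim_j,s,s')\in C$ with $j\le i$. The vertex sets of its components are the *$i$-groups*. The only $\ell$-group is $S$. Each $(i+1)$-group is a union of $i$-groups.

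A *pair of level $i$* consists of an $i$-group $T$ and a block $B$ of level $i$. It is *feasible* if some authorized function $T\to B$ satisfies all the constraints with both steps in $T$. A valid plan places each $i$-group inside one block of level $i$, and the resulting pair is feasible.

If $C=\emptyset$, all groups below the top level are single steps, and $(\{s\},B)$ is feasible exactly when $B$ contains a user authorized for $s$.

**Lemma 3.2.** *Let $\pi$ be valid, let $T$ be an $i$-group with $i<\ell$, and let $B$ be the block of level $i+1$ containing $\pi(T)$. Suppose that $B'$ is a child of $B$, that $(T,B')$ is feasible, and that $\pi$ assigns no step outside $T$ to $B'$. Then $\pi$ can be changed on $T$ alone to a valid plan that places $T$ in $B'$. If $|T|=1$, the new plan dominates $\pi$.*

*Proof.* On $T$, use a function witnessing feasibility. Constraints with both steps in $T$, or neither, are satisfied.

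Let $s\in T$ and $s'\notin T$. If $\pi(s')\notin B$, their distance is unchanged. Otherwise it was at most $i+1$ and is now exactly $i+1$. Thus no such distance decreases. A binding constraint between $s$ and $s'$ has level at least $i+1$, by the definition of a group, and at those levels no step has changed its block. ∎

### 3.2 Selecting the Users

**Lemma 3.3.** *Given an instance with Type 1 constraints $C$ and a list of its feasible pairs of level less than $\ell$, we can compute in polynomial time a set $U'$ of at most $kP(k,\ell-2)$ users with the following property. For every valid plan $\pi$ there is a valid plan $\pi'$ into $U'$, and if $C=\emptyset$ then $\pi'$ can be chosen to dominate $\pi$.*

*Proof.* We mark some pairs and give each marked pair an integer *budget*. The budget will bound the number of steps performed in the block.

1. Mark $(S,U)$ with budget $k$.
2. For $i=\ell-1,\dots,2$, consider each marked pair $(T,B)$ of level $i+1$, with budget $r$, and each $i$-group $T'\subseteq T$. Let $m$ be the smaller of $r-|T'|+1$ and the number of children $B'$ of $B$ for which $(T',B')$ is feasible. Mark any $m$ of these feasible pairs, each with budget $r-m+1$.
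3. For each team $D$, let $\mathcal G_D$ consist of the 1-groups that lie in a 2-group $T$ with $(T,D)$ marked. Join $G\in\mathcal G_D$ to $u\in D$ if $(G,\{u\})$ is feasible, and find a maximum matching $M_D$ in this bipartite graph.
4. Let $U'$ be the set of users covered by the matchings.

A pair determines the pair above it, so no pair is marked twice. By induction, the budget of a marked pair is at least the size of its group.

*The size of $U'$.* Let $(T,B)$ be marked at level $i$ with budget $r$, and let $s\in T$. By (1) and induction on $i$, at most $P(r,i-2)$ teams in $B$ are marked together with the 2-group of $s$. Hence each 1-group belongs to at most $P(k,\ell-2)$ of the sets $\mathcal G_D$, and
$$|U'|\le\sum_D|\mathcal G_D|\le kP(k,\ell-2).$$

*Moving steps into marked teams.* The *load* of a block is the number of steps that the current plan assigns to it. An $i$-group $T$, placed in the block $B$ of level $i$, is *settled* if $(T,B)$ is marked with a budget at least the load of $B$. The $\ell$-group is settled. For $i=\ell-1,\dots,2$, we settle the $i$-groups one at a time, keeping the plan valid.

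Let $T'$ be an $i$-group. It lies in a settled $(i+1)$-group $T$, placed in a block $B$ with budget $r$. Consider the $m$ children of $B$ marked for $T'$.

- Suppose one of them contains no step outside $T'$. Move $T'$ there using Lemma 3.2. Its load is then $|T'|\le r-m+1$.
- Otherwise each of them contains a step outside $T'$, so $m\le r-|T'|$. By the choice of $m$, every feasible child was marked, including the one that now contains $T'$. The other $m-1$ marked children are occupied, so its load is at most $r-m+1$.

In both cases $T'$ is settled. A move does not change the block of any step at a higher level. Nor does it increase the load of a block of level $i$ containing another $i$-group. Groups settled earlier therefore remain settled.

*Moving steps to matched users.* Fix a team $D$. Every 1-group placed in $D$ now belongs to $\mathcal G_D$. Let $\mathcal X\subseteq\mathcal G_D$ consist of the unmatched groups and the groups reachable from them by $M_D$-alternating paths. As $M_D$ is maximum, every neighbor of $\mathcal X$ is matched to a member of $\mathcal X$. Consequently each group outside $\mathcal X$ is matched to a user who is not a neighbor of $\mathcal X$.

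Among the groups placed in $D$, leave those in $\mathcal X$ where they are and assign each of the others to its partner in $M_D$. All the users involved belong to $U'$. A reassigned group shares its user with no other group, and no step changes team. Thus the plan remains valid and no distance decreases. Doing this for every team gives $\pi'$.

If $C=\emptyset$, each application of Lemma 3.2 moves a single step, so $\pi'$ dominates $\pi$. ∎

*Proof of the upper bound in Theorem 3.1.* Apply Lemma 3.3 with $C=\emptyset$, reading the feasible pairs from the policy. The resulting set is a core by Proposition 2.4. ∎

## 4. Organizations with Large Cores

We now construct organizations in which almost $kP(k,\ell-2)$ users are each indispensable for some set of constraints. We first show how separation constraints can force steps together.

### 4.1 Funnels

Suppose that a block $B$ of level $j$ and the blocks on the $h$ levels below it form a tree of *shape* $(m_1,\dots,m_h)$. By this we mean that $B$ has depth 0 and every node of depth $i-1$ has exactly $m_i$ children. For a leaf $x$, let $x_i$ be its ancestor at depth $i$, with $x_h=x$. The $m_i-1$ siblings of $x_i$ are the *slots of rank $i$* for $x$.

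Let $Z_1,\dots,Z_h,W$ be disjoint sets of steps with $|Z_i|=m_i-1$ and $W\ne\emptyset$. Their *funnel* consists of the constraints
$$(\nsim_{j-i},z,s)\qquad\text{for } i\in[h],\ z\in Z_i,\ s\in(Z_i\cup\dots\cup Z_h\cup W)\setminus\{z\}.$$

**Lemma 4.1.** *A plan that places all these steps in $B$ satisfies the funnel if and only if there is a leaf $x$ such that $W$ is placed in $x$ and, for every $i$, each slot of rank $i$ for $x$ receives exactly one step of $Z_i$.*

*Proof.* Suppose the funnel is satisfied and, inductively, that $Z_i\cup\dots\cup Z_h\cup W$ is placed in one node of depth $i-1$. The steps of $Z_i$ occupy $m_i-1$ different children of that node. The other steps must avoid those children, so they all lie in the remaining one. This completes the induction.

The converse holds because $x$ and all its slots of rank greater than $i$ lie inside $x_i$. ∎

### 4.2 The Lower Bound

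A funnel forces $W$ into a single team, but the policy has to determine which team. When the hierarchy is shallow, we can set aside a few steps for this purpose. When it is deep, setting aside even one step can halve $P$, so the steps that identify the team must also serve in the funnel.

*Proof of the lower bound in Theorem 3.1.* If $\ell=2$, give each step one user of its own. Otherwise put $h=\min\{\ell-2,k-1\}$, so that $P(k,h)=P(k,\ell-2)$. We assume throughout that $k$ is large.

We use a tree of height $h$ whose leaves are the teams, repeating the top level if necessary to obtain $\ell$ levels. We choose a set $R\subseteq S$ of *special* steps and a subset $R(x)\subseteq R$ for each leaf $x$. The other steps are *ordinary*. Team $x$ contains one user $u_{s,x}$ for each $s\in(S\setminus R)\cup R(x)$, authorized for $s$ alone.

For each ordinary step $s$ and each leaf $x$, we will exhibit a funnel that has a valid plan, and all of whose valid plans use $u_{s,x}$. Every core must then contain all these users.

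**Case 1: $h\le k^{1/3}$.** Let $b=h\lceil\log k\rceil$ and $|R|=2b$. Choose a shape attaining $P(k-2b,h)$, with $\sum(m_i-1)=k-2b-1$. The number of leaves is at least 2 and at most $k^h\le\binom{2b}{b}$. We can therefore choose the sets $R(x)$ to be distinct $b$-element subsets of $R$, two of them complementary. In particular, every step has an authorized user.

Given $s$ and $x$, let $W=\{s\}\cup R(x)$ and divide the other ordinary steps into $Z_1,\dots,Z_h$. By Lemma 4.1 the funnel has a valid plan, and every valid plan places $W$ in a single team $x'$. Then $R(x)\subseteq R(x')$, so $x'=x$, as required. By (2) and Bernoulli's inequality,
$$\frac{f(k,\ell)}{kP(k,h)}\ge\frac{k-2b}{k}\Big(\frac{k-2b-1}{k+h-1}\Big)^h\ge1-\frac{2b+h(2b+h)}{k}=1-O(k^{-1/3}\log k).$$

**Case 2: $h>k^{1/3}$.** Choose a shape attaining $P(k,h)$, with $\sum(m_i-1)=k-1$ and the $m_i$ as equal as possible. Then $2\le m_i\le k^{0.7}$, and each leaf has exactly $k-1$ slots.

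*Dividing the depths.* For an interval $I\subseteq[h]$, call $\sum_{i\in I}(m_i-1)$ its *weight* and $\prod_{i\in I}m_i$ its *width*. An interval of weight $w$ has width between $w+1$ and $2^w$.

The *tail* is the shortest final interval of weight at least $2k^{0.9}$. Its weight $t$ is at most $3k^{0.9}$. Scan the remaining depths in increasing order, closing an interval as soon as its width reaches $k^{0.1}$. At least one interval is closed, and we append any leftover depths to the last one.

This gives *segments* $\{d_{j-1}+1,\dots,d_j\}$ for $j\in[p]$, where $d_0=0$. Each has width between $k^{0.1}$ and $k^{0.9}$, and hence weight at least 3. The product of the widths is at most $2^{k-1}$, so $p\le10k/\log k$. We take
$$|R|=2p+t+1\le 21k/\log k.$$

*The policy.* We give a label $R(y)\subseteq R$ to each node $y$ of depth $d_0,\dots,d_p$, and to every deeper node. The root has label $R$.

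- Let $y$ have depth $d_{j-1}$, where $j\in[p]$. For its descendants $y'$ at depth $d_j$, choose pairwise disjoint two-element sets $K(y')\subseteq R(y)$, and put $R(y')=R(y)\setminus K(y')$. This is possible because there are at most $k^{0.9}$ such descendants and $|R(y)|>t\ge2k^{0.9}$.
- Let $y$ have depth $i-1$, where $i$ is in the tail. Inductively, $|R(y)|=1+\sum_{g\ge i}(m_g-1)\ge m_i$. Choose distinct steps $a(y')\in R(y)$ for the children $y'$ of $y$. Obtain $R(y')$ from $R(y)$ by deleting the steps chosen for the siblings of $y'$.

Each leaf receives a label of size one. The label of any other labeled node is the union of the labels of its descendants at the next labeled depth. Hence:

$(*)$ A special step has an authorized user in a labeled node $y$ if and only if it belongs to $R(y)$.

*The funnel.* Fix an ordinary step $s$ and a leaf $x$, and write $R(x)=\{e\}$. We assign the steps other than $s$ bijectively to the slots for $x$.

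1. Each slot $y$ whose rank is in the tail receives $a(y)$. These are precisely the steps of $R(x_{d_p})\setminus\{e\}$.
2. The step $e$ goes to a slot whose rank is in the first segment and which contains a node $y$ of depth $d_1$ with $e\notin K(y)$. Since $e$ lies in at most one of these sets $K(y)$, at most one slot is unsuitable.
3. For each $j\in[p]$, the two steps of $K(x_{d_j})$ go to unused slots whose ranks are in segment $j$. There is room, since the segment has weight at least 3. Any such slot contains a descendant $y\ne x_{d_j}$ of $x_{d_{j-1}}$ at depth $d_j$, and $K(x_{d_j})\subseteq R(y)$.
4. The remaining steps, all ordinary, fill the remaining slots.

By $(*)$, each step has an authorized user in its slot. Let $Z_i$ be the set of steps assigned to slots of rank $i$, and let $W=\{s\}$. By Lemma 4.1, their funnel has a valid plan.

*The team is forced.* Let $\pi$ be any valid plan, and let $x'$ be the leaf given by Lemma 4.1. We show, working down from the root, that $x'=x$.

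Suppose that $x'_{d_{j-1}}=x_{d_{j-1}}$ but $y=x'_{d_j}$ differs from $x_{d_j}$. Choose $z\in K(y)\setminus\{e\}$. Then $z\in R(x_{d_j})\setminus\{e\}$, so $z\in Z_i$ for some $i>d_j$. Lemma 4.1 puts $\pi(z)$ inside $y$. But $z\notin R(y)$, contradicting $(*)$. Thus $x'_{d_p}=x_{d_p}$.

Now let $i$ be in the tail, and suppose that $x'_{i-1}=x_{i-1}$ but $y=x'_i$ differs from $x_i$. Then $a(y)\in Z_i$, so Lemma 4.1 places $a(y)$ in a sibling of $y$. No sibling of $y$ has $a(y)$ in its label, again contradicting $(*)$.

Hence $x'=x$ and $\pi(s)=u_{s,x}$. Every core therefore has at least $(k-|R|)P(k,h)$ users. ∎

## 5. Kernelization

A *kernel* for a parameterized problem is a polynomial-time transformation into an equivalent instance whose size is bounded in terms of the parameter, here $k$. Unlike a core, a kernel may depend on the constraints and may alter the organization.

In this section all constraints are of Type 1. We encode the hierarchy as an ordered tree, and the policy and constraints as Boolean matrices. For fixed $\ell$, an instance then occupies $O(kn+k^2)$ bits.

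Restricting an instance to a core gives a kernel. Our next result shows that the extra freedom available to a kernel is unlikely to improve the exponent.

**Theorem 5.1.** *For fixed $\ell\ge2$, $\mathrm{WSP}_1(\nsim_1,\dots,\nsim_{\ell-1})$ has a kernel with at most $kP(k,\ell-2)$ users and $O(k^\ell)$ bits. For no $\varepsilon>0$ does it have a kernel with $O(k^{\ell-\varepsilon})$ bits, even one whose output is an instance of a different problem, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

The first assertion follows from Theorem 3.1 and (2). The second is proved in the appendix. We deduce a classification of all the sets of relations that permit some separation. Part (b) is due to Crampton et al. [2013].

**Corollary 5.2.** *Fix $\ell$ and $\Gamma\subseteq\{\sim_i,\nsim_i: i<\ell\}$. Let $i_1<\dots<i_\lambda$ be the levels $i$ with $\nsim_i\in\Gamma$, and suppose $\lambda\ge1$.*

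*(a) If $\Gamma$ contains no $\sim_j$ with $j>i_1$, then $\mathrm{WSP}_1(\Gamma)$ has a kernel with $O(k^{\lambda+1})$ bits. It has none with $O(k^{\lambda+1-\varepsilon})$ bits, for any $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*(b) Otherwise it has no polynomial kernel, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*Proof.* (a) If a separation constraint has both steps in one $i_1$-group, the instance is unsatisfiable. Otherwise, for $2\le j\le i_1$, a pair $(T,B)$ of level $j$ is feasible exactly when every $(j-1)$-group in $T$ forms a feasible pair with some child of $B$. Pairs of level 1 can be checked directly, so we can find the feasible pairs of level $i_1$ in polynomial time.

Now treat the $i_1$-groups as steps, the blocks of level $i_1$ as users, and feasibility as authorization. Keep the separation constraints and the levels $i_1,\dots,i_\lambda,\ell$. This is an equivalent instance with $\lambda+1$ levels and no binding constraints. Conversely, every such instance becomes an instance of $\mathrm{WSP}_1(\Gamma)$ when levels are repeated. Theorem 5.1 gives both assertions.

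(b) The three-level construction of Crampton et al. [2013, Theorem 6.8] uses only $\nsim_1$ and $\sim_2$. Repeating levels turns these into $\nsim_{i_1}$ and $\sim_j$. ∎

In case (b), preprocessing is still possible if we may call a solver more than once. A *polynomial Turing kernel* is a polynomial-time algorithm that decides the problem using an oracle for instances of size polynomial in $k$. A *round* is a batch of queries prepared before any of them is answered.

**Theorem 5.3.** *An $\ell$-level instance with arbitrary Type 1 constraints can be decided in polynomial time using $\ell-1$ rounds of queries to WSP. Each query has Type 1 constraints, at most $\ell$ levels, at most $k$ steps and at most $kP(k,\ell-2)$ users. In particular, the problem has a polynomial Turing kernel for every fixed $\ell$.*

*Proof.* We determine the feasible pairs level by level. Level 1 needs no oracle. Suppose that the levels below $i$ are known, and let $(T,B)$ be one of the at most $kn$ pairs of level $i$.

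If a constraint $(\nsim_j,s,s')$ has $j\ge i$ and $s,s'\in T$, the pair is infeasible. Otherwise the constraints of level at least $i$ inside $T$ hold for every function $T\to B$ and may be dropped. What remains is an $i$-level instance with steps $T$ and users $B$. Below its top level, its groups and feasible pairs are those of the original instance that lie inside $T$ and $B$, and these are known. Lemma 3.3 reduces it to at most $|T|\,P(|T|,i-2)\le kP(k,\ell-2)$ users, and one query decides it.

All the pairs of level $i$ are handled in the same round. The original instance is satisfiable if and only if $(S,U)$ is feasible. ∎

For three levels, the algorithm makes one batch of queries with at most $k$ users each, followed by a single query with at most $k^2$ users.

The degree of this Turing kernel grows with $\ell$, and our last result is evidence that a polynomial bound requires some restriction on depth. It uses the class WK[1] of Hermelin et al. [2015]. If one WK[1]-hard problem has a polynomial Turing kernel, then so does every problem in WK[1], which those authors conjecture to be false.

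**Theorem 5.4.** *When the number of levels is part of the input, WSP with Type 1 constraints, parameterized by $k$, is WK[1]-complete. It remains so without binding constraints.*

The proof is given in the appendix.

## 6. Concluding Remarks

We have measured how the depth of an organization affects the number of users that matter to a workflow.

- For separation constraints, the worst-case size of a smallest core is $(1-o(1))\,kP(k,\ell-2)$ as $k\to\infty$, uniformly in $\ell$. A core within the upper bound can be computed once and reused whenever the separation rules change.
- For pairwise separation constraints and fixed depth, a core is also a kernel of optimal exponent, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
- Pairwise binding constraints can be handled with the same number of users per query, provided a solver may be called repeatedly.

### 6.1 Related Work

The parameterized study of WSP began with Wang and Li [2010]. Fellows et al. [2011] reduced the number of users to $O(k^2)$ for a problem equivalent to $\mathrm{WSP}_1(\nsim_1)$, and Crampton et al. [2013, Theorem 6.5] improved this to $k$. The last stage of Lemma 3.3 is their matching argument, applied in each team. Gutin, Kratsch and Wahlström [2016] extended the reduction to intersection-closed regular constraints and proved a corresponding dichotomy. These user reductions concern organizations without intermediate levels. Crampton et al. [2016] gave fixed-parameter algorithms for a broad class of constraints on hierarchies of fixed depth.

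Keeping a few candidates for each step is the idea behind representative families [Bollobás 1965; Monien 1985]. If a user is identified with the $\ell-1$ blocks containing it below the top level, that theory yields a core of $k\binom{k+\ell-2}{\ell-1}$ users. For fixed $\ell$, this is larger than $f(k,\ell)$ by a factor of order $k$. We are not aware of earlier work on the extremal function $f$.

The lower bound in Theorem 5.1 uses the framework of Dell and van Melkebeek [2014] and Bodlaender et al. [2014]. Arranging the input instances in a table is a familiar device in that framework [Dell and Marx 2012]. For $\ell=2$, the bound also follows from the results of Jansen and Pieterse [2017] on graph coloring. Binkele-Raible et al. [2012] showed that Turing kernels can circumvent lower bounds for ordinary kernels, and Theorem 5.3 follows the decompose–query–reduce approach of Jansen [2017].

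### 6.2 Future Work

We have not determined $f(k,\ell)$ exactly for $\ell\ge3$, nor studied the complexity of finding a smallest core of a given organization. It would also be useful to know whether the number of rounds in Theorem 5.3 must grow with $\ell$. Finally, staff may be absent, and one may ask how large a core must be if it is to remain a core after a bounded number of users or units become unavailable.

## Appendix: Proofs of Theorems

This appendix proves the lower bound in Theorem 5.1, and Theorem 5.4. For the former we need the following special case of the bounded-cost cross-composition theorem of Bodlaender et al. [2014].

**Lemma A.1.** *Let $Q$ be a parameterized problem and $\ell$ a positive integer. Suppose that a polynomial-time algorithm maps any $t$ graphs on a common vertex set $[v]$ to an instance of $Q$ with parameter $k=O(t^{1/\ell}v^{O(1)})$, which is a yes-instance exactly when one of the graphs is 3-colorable. If, for some $\varepsilon>0$, instances of $Q$ can be reduced in polynomial time to equivalent instances of some problem with $O(k^{\ell-\varepsilon})$ bits, then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

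*Proof of the lower bound in Theorem 5.1.* Let $q=\lceil t^{1/\ell}\rceil$. Repeating graphs if necessary, index the inputs as $G_{x,a,b}$, with $x\in[q]^{\ell-2}$ and $a,b\in[q]$.

For each $x$ we define a CNF formula $\phi_x$. Its variables are $\alpha_a,\beta_b,\gamma_b$ for $a,b\in[q]$, together with $e_{ij}$ for $1\le i<j\le v$ and $p_{i,c}$ for $i\in[v]$, $c\in[3]$. Its clauses are:

1. $\bigvee_a\alpha_a$ and $\bigvee_b\beta_b$;
2. $\neg\beta_b\vee\gamma_b$, $\ \neg\gamma_b\vee\gamma_{b+1}$ and $\neg\gamma_b\vee\neg\beta_{b+1}$, for $b<q$;
3. $\neg\alpha_a\vee e_{ij}\vee\bigvee\{\beta_b: ij\notin E(G_{x,a,b})\}$, for all $a$ and all $i<j$;
4. $p_{i,1}\vee p_{i,2}\vee p_{i,3}$ for all $i$, and $\neg e_{ij}\vee\neg p_{i,c}\vee\neg p_{j,c}$ for all $i<j$ and all $c$.

In a satisfying assignment, the first two families make some $\alpha_a$ and exactly one $\beta_b$ true. The third then makes $e_{ij}$ true for every edge of $G_{x,a,b}$, and the fourth yields a 3-coloring of that graph.

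Conversely, suppose $G_{x,a,b}$ has a 3-coloring. Make true exactly $\alpha_a$, $\beta_b$, the $\gamma_{b'}$ with $b'\ge b$, and the variables describing its edges and the coloring. This satisfies $\phi_x$.

All the formulas have the same variables and the same number of clauses, and both numbers are $O(qv^2)$.

Take a hierarchy whose teams are the leaves $x\in[q]^{\ell-2}$ of a tree of shape $(q,\dots,q)$. Team $x$ contains one user for each literal, and one spare user. Let $W$ contain one step for each variable and one for each clause index. In team $x$:

- a variable step is authorized for the two literals of its variable;
- the $j$th clause step is authorized for the literals in the $j$th clause of $\phi_x$.

Separate every variable step from every clause step at level 1. Then $W$ can be performed inside $x$ if and only if $\phi_x$ is satisfiable: the variable steps take the false literals, and each clause step must take a true one.

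Finally, add sets $Z_1,\dots,Z_{\ell-2}$ of $q-1$ steps each, authorized for all the spare users, and impose the funnel of $Z_1,\dots,Z_{\ell-2},W$. By Lemma 4.1, the workflow is satisfiable exactly when $W$ can be performed inside some team, that is, when some input graph is 3-colorable. The construction takes polynomial time and has $k=O(qv^2)$ steps, so Lemma A.1 applies. ∎

Completeness for WK[1] is defined by polynomial-time reductions that increase the parameter at most polynomially. We use the following result.

**Lemma A.2** [Hermelin et al. 2015]. *Hitting Set parameterized by the number of sets is WK[1]-complete. So is the problem of deciding whether an $N$-vertex graph has a $k$-clique, parameterized by $k\log N$.*

*Proof of Theorem 5.4.* We first prove membership. Crampton et al. [2013, Theorem 5.4] solve the problem in time $3^k$ times a polynomial in the input size, which is polynomial if $n\ge2^k$. Otherwise, form a graph on $A$ in which $(s,u)$ and $(s',u')$ are adjacent if $s\ne s'$ and these two assignments satisfy all the constraints on $s$ and $s'$. Its $k$-cliques correspond to the valid plans, and $k\log|A|=O(k^2)$.

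For hardness, let $E_1,\dots,E_m$ be non-empty subsets of $V$, and suppose we seek a hitting set of size at most $r$. We may assume that $1\le r\le m$. After merging elements that belong to exactly the same sets, we have $|V|\le2^m$. By adding at most $|V|$ elements that belong to no set, we arrange that $|V|=2^h$ with $1\le h\le m$.

The users are $[r]\times V$. For each $g\in[r]$, the users $\{g\}\times V$ are the leaves of a complete binary tree of height $h$. The roots of these trees are the children of $U$.

Let $W=\{s_1,\dots,s_m\}$, where $s_j$ is authorized for $[r]\times E_j$. For each $g$, add steps $z_{g,1},\dots,z_{g,h}$, authorized for exactly the users in tree $g$, and impose the funnel of $\{z_{g,1}\},\dots,\{z_{g,h}\},W$. The construction takes polynomial time, has at most $m+m^2$ steps, and uses no binding constraints.

Given a valid plan, apply Lemma 4.1 in each tree that receives steps of $W$, using those steps in place of $W$. They all have the same user. Hence at most $r$ users perform $W$, and their second coordinates form a hitting set.

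Conversely, let $w_1,\dots,w_r$ be a hitting set, with repetitions allowed. Assign each $s_j$ to a user $(g,w_g)$ with $w_g\in E_j$, and place $z_{g,i}$ in the slot of rank $i$ for the leaf $(g,w_g)$. Constraints between steps in the same tree hold by Lemma 4.1. Those between steps in different trees hold automatically. The plan is therefore valid. ∎

## References

Binkele-Raible, D., Fernau, H., Fomin, F. V., Lokshtanov, D., Saurabh, S., and Villanger, Y. 2012. Kernel(s) for problems with no kernel: On out-trees with many leaves. *ACM Trans. Algorithms* 8, 4.

Bodlaender, H. L., Jansen, B. M. P., and Kratsch, S. 2014. Kernelization lower bounds by cross-composition. *SIAM J. Discrete Math.* 28, 1.

Bollobás, B. 1965. On generalized graphs. *Acta Math. Acad. Sci. Hungar.* 16.

Crampton, J., Gagarin, A., Gutin, G., Jones, M., and Wahlström, M. 2016. On the workflow satisfiability problem with class-independent constraints for hierarchical organizations. *ACM Trans. Priv. Secur.* 19, 3. arXiv:1504.03561.

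Crampton, J., Gutin, G., and Yeo, A. 2013. On the parameterized complexity and kernelization of the workflow satisfiability problem. *ACM Trans. Inf. Syst. Secur.* 16, 1. arXiv:1205.0852.

Dell, H. and Marx, D. 2012. Kernelization of packing problems. In *Proceedings of SODA 2012*.

Dell, H. and van Melkebeek, D. 2014. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM* 61, 4.

Fellows, M. R., Friedrich, T., Hermelin, D., Narodytska, N., and Rosamond, F. A. 2011. Constraint satisfaction problems: Convexity makes AllDifferent constraints tractable. In *Proceedings of IJCAI 2011*.

Gutin, G., Kratsch, S., and Wahlström, M. 2016. Polynomial kernels and user reductions for the workflow satisfiability problem. *Algorithmica* 75, 2. arXiv:1409.7261.

Hermelin, D., Kratsch, S., Sołtys, K., Wahlström, M., and Wu, X. 2015. A completeness theory for polynomial (Turing) kernelization. *Algorithmica* 71, 3. Preliminary version: arXiv:1110.0976.

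Jansen, B. M. P. 2017. Turing kernelization for finding long paths and cycles in restricted graph classes. *J. Comput. Syst. Sci.* 85. arXiv:1402.4718.

Jansen, B. M. P. and Pieterse, A. 2017. Sparsification upper and lower bounds for graph problems and not-all-equal SAT. *Algorithmica* 79, 1.

Monien, B. 1985. How to find long paths efficiently. *Ann. Discrete Math.* 25.

Wang, Q. and Li, N. 2010. Satisfiability and resiliency in workflow authorization systems. *ACM Trans. Inf. Syst. Secur.* 13, 4.
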